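# Permutation Tests for Feature Selection without Subset Pivotality

Claude

*Autonomous unpublished manuscript*

## Abstract

Features and classifiers are often declared informative when their score exceeds a critical value obtained by permuting the class labels. The usual guarantee requires the uninformative features to be jointly independent of the label. We ask what remains when each of them is only independent of the label on its own. For independent observations and centered additive scores, such as mean differences and balanced training accuracy, the answer is governed by the proportion $\rho$ of the smallest class.

If the level-$\alpha$ critical value is multiplied by $\kappa>1/\rho$, the probability of any false selection is at most $C\alpha^\gamma$ for every $0<\gamma<4\kappa\rho(\kappa\rho-1)$, with $C$ depending only on $\rho,\kappa,\gamma$. Nothing is assumed about the sample size, the number of features, their dependence or their moments. If $\kappa<1/\rho$, this probability can be arbitrarily close to one at every $\alpha$.

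The nominal level is kept for sufficiently small $\alpha$ when $\kappa\ge1.21/\rho$. It is kept for every $\alpha$ and every $\kappa>1/\rho$ if the threshold is also required to exceed a suitable multiple of the largest permutation standard deviation. For studentized scores, and for unweighted accuracy with unequal classes, no factor suffices. The main tool is a reverse hypercontractive inequality for weighted pairs of permutations.

**Keywords:** Permutation testing, Feature selection, Multi-class classification, Family-wise error, Reverse hypercontractivity.

## 1. Introduction

A typical imaging or expression study records thousands of measurements on a few dozen subjects. The investigator searches over genes, voxels, groups of these, or classifiers built from them, and reports the candidates that best separate the classes. To account for the search, it is repeated on permuted labels. A candidate is accepted if it beats nearly all of the permuted maxima.

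This is an exact test of the hypothesis that the labels are unrelated to the data. The conclusion drawn from it is usually more specific: that *this* gene differs between the classes, or that *this* classifier predicts. The standard justification for such a conclusion assumes that the uninformative candidates have the same joint distribution in every class, which is the permutation form of subset pivotality. The assumption fails if a disease changes the correlation between two genes without changing the distribution of either.

Golland, Liang, Mukherjee and Panchenko (2005) observed that one Rademacher average bounds both the permuted training error and the gap between training and test error. The extended version of their paper lists feature selection and multi-class problems as open directions. Their observation suggests a question that involves no complexity measure at all. Does the permutation critical value, computed from the one sample at hand, itself bound the score that an uninformative candidate can reach?

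We show that it does for centered additive scores, up to a factor determined by the class proportions. Let $\rho$ be the proportion of the smallest class. For every factor above $1/\rho$, the probability of a false selection tends to zero polynomially with the nominal level, uniformly over distributions, families of candidates and sample sizes. For every factor below $1/\rho$, its worst-case value is one at every level. The critical factor is therefore $2$ for two equal classes and $K$ for $K$ equal classes.

The idea is that a random permutation leaves some labels unchanged, and among these one can hide a stratified training set containing almost a fraction $\rho$ of the data. A candidate chosen on that set carries about this fraction of any overfitting into the permuted problem. The difficulty lies in the remaining labels, which are negatively correlated with the true ones. We control their contribution without any concentration of the scores.

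Section 2 defines the procedure. Section 3 works through examples in which it fails. Section 4 proves the guarantees and their sharpness, and Section 5 lists open problems.

### 1.1 Related work and background

Selection by the permuted maximum is the max-T method of Westfall and Young (1993), widely used in neuroimaging (Nichols and Holmes, 2001). Its finite-sample validity rests on joint invariance of the null coordinates (Romano and Wolf, 2005; see Hemerik, 2026, for a current account). Pollard and van der Laan (2004) and Huang et al. (2006) explained why equal marginal distributions are not enough.

One response has been asymptotic. Chung and Romano (2016) construct permutation procedures that are valid under weak null hypotheses in fixed dimension. In growing dimension one can use Gaussian and bootstrap approximations of maxima, now available at sharp or nearly sharp rates for arbitrary covariance (Chernozhukov et al., 2026; Lopes and Masini, 2026). For $p$ bounded, standardized features and $l$ examples, the worst-case Gaussian approximation requires $\log p=o(l^{1/3})$.

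The closest finite-sample results come from symmetrization. For bounded functions, twice an empirical Rademacher average plus a remainder bounds the uniform deviation (Koltchinskii, 2001; Bartlett and Mendelson, 2002). Magdon-Ismail (2010) gave a permutation version for binary classifiers. Arlot et al. (2010) obtained resampling thresholds under Gaussian, joint symmetry or boundedness assumptions. Panchenko (2003) proved self-normalized deviation bounds around the expected supremum, and Maillard and Saumard (2026) study concentration of resampled suprema.

The factor two for equal classes is thus familiar from bounds on expectations. Theorem 1(a) differs in using the random permutation quantile with no remainder, in needing no integrability, and in identifying the critical factor for all class proportions.

The proof borrows selection on a subsample (Cox, 1975) and the sprinkling device from random graph theory. Reverse hypercontractivity is due to Borell (1982) and was developed for general spaces by Mossel et al. (2013). We derive the version we need from its entropy formulation (see Kamath, 2015) and the contraction bound of Birkhoff (1957) and Hopf (1963).

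## 2. Permutation Tests for Feature Selection

There are $l$ examples in $K\ge2$ classes. Class $k$ has $n_k\ge1$ examples and proportion $\rho_k=n_k/l$. We condition on the observed labels $y=(y_1,\dots,y_l)$. The observations $x_i$ are independent, and $x_i$ has distribution $P_{y_i}$ on an arbitrary measurable space.

A *score* is a measurable map $f=(f_1,\dots,f_K)$ into $\mathbb R^K$. For a rearrangement $z$ of the labels, define

$$S_f(z)=\sum_{i=1}^l\Big(f_{z_i}(x_i)-\sum_{k=1}^K\rho_kf_k(x_i)\Big).\tag{1}$$

We call $f$ *null* if $f(x)$ has the same distribution under $P_1,\dots,P_K$. This places no restriction on the joint distribution of different null scores. Several common statistics have the form (1).

- With two classes, $f=(g,0)$ gives $l\rho_1\rho_2$ times the difference of the class means of $g$. Including $-f$ gives a two-sided test.
- For a classifier $c$, the choice $f_k=I(c=k)/\rho_k$ gives $lK$ times the excess of its balanced training accuracy over $1/K$.
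- Suprema of such scores give Kolmogorov–Smirnov statistics, norms of mean differences, and the best balanced training accuracy attainable from a subset of features.

Let $\mathcal F$ be a fixed countable family of scores. The symbols $\mathbb P_z$ and $\mathbb E_z$ refer to a uniformly random rearrangement $z$, with the data held fixed. The procedure with factor $\kappa$ is as follows.

- For each rearrangement, compute $M(z)=\sup_{f\in\mathcal F}S_f(z)$.
- Compute the critical value $q_\alpha=\inf\{t\ge0:\mathbb P_z(M(z)>t)\le\alpha\}$.
- Select every $f$ with $S_f(y)>\kappa q_\alpha$.

The usual procedure has $\kappa=1$. We work with the full permutation distribution. For a data-dependent threshold $t$, the family-wise error rate is

$$\mathrm{FWER}(t)=\mathbb P\big(S_f(y)>t\text{ for some null }f\in\mathcal F\big).$$

We also write $\sigma=\sup_{f\in\mathcal F}(\mathbb E_zS_f(z)^2)^{1/2}$ for the largest permutation standard deviation.

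## 3. Behavior of the Test in Examples

Every candidate in this section is null, so every selection is an error.

### 3.1 A significant classifier that only guesses

Take two equal classes labeled $\pm1$. An observation is a triple $(\omega,e,b)$. The address $\omega$ is uniform on $\{1,\dots,R\}$, the entry $e$ equals the label, and $b$ is an independent fair sign. Let $R\ge3l$ and $I_0=\{1,\dots,l\}$. For each set $I$ of $l$ addresses disjoint from $I_0$, put

$$c_I(\omega,e,b)=\begin{cases}e,&\omega\in I,\\-e,&\omega\in I_0,\\b,&\text{otherwise.}\end{cases}$$

Each $c_I$ is a fair sign in both classes.

With probability at least $1-2l^2/R$, the sampled addresses are distinct and avoid $I_0$. On this event some $c_I$ has no training errors. For permuted labels,

$$\max_I\sum_iz_ic_I(x_i)=\#\{i:b_i\ne y_i\}+\sum_{i:\,b_i=y_i}z_iy_i.$$

The first term is binomial with mean $l/2$. The second has permutation mean zero and variance at most $2l$. For large $l$ and $R\gg l^2$, the observed training error is $0$ and the permuted training error concentrates at $1/4$. Yet every classifier has test error $1/2$.

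### 3.2 A fixed number of binary features

Let $K$ be arbitrary, and let class $1$ be the smallest, with proportion $\rho$. Fix an integer $2\le v\le n_1$ and put $R=v^3$. The sample space is $\{0,*,1,\dots,R\}$.

Class $1$ spreads mass $v/n_1$ uniformly over the addresses $1,\dots,R$. Every other class puts mass $2v^2/(n_1R)$ on $*$. All remaining mass is on $0$. For each set $I$ of $2v$ addresses, the set $E_I=I\cup\{*\}$ has the same probability in every class. We use the scores $\pm(\mathbf 1_{E_I},0,\dots,0)$, whose number does not depend on $l$.

Call an example *marked* if its value is an address, and let $m$ be the number of marked examples. By Chebyshev's inequality and a union bound, the following hold together with probability at least $1-4/v-3/(\rho v)$:

- $v/2\le m\le2v$;
- the marked examples have distinct addresses;
- no example equals $*$.

In that case the sets $E_I$ cut out exactly the subsets of the marked examples. If $J$ marked examples receive label $1$ under $z$, then

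$$M(z)=\max\{(1-\rho)J,\ \rho(m-J)\}\le\rho(1-\rho)m+|J-\rho m|.$$

The variable $J$ is hypergeometric with mean $\rho m$ and variance at most $m/4$. Consequently

$$M(y)=(1-\rho)m,\qquad q_\alpha\le\rho(1-\rho)m+\sqrt{\frac m{4\alpha}},\qquad\sigma\le\frac{\sqrt m}2.\tag{2}$$

### 3.3 Two statistics that no factor can repair

*Studentized mean differences.* For two equal classes, consider

$$\frac{\sum_iz_ig(x_i)}{\big(\sum_i(g(x_i)-\bar g)^2\big)^{1/2}},$$

where $\bar g$ is the sample mean. This is an increasing function of the pooled two-sample $t$-statistic. In Section 3.1, replace the value $b$ in the definition of $c_I$ by $l2^\omega$. The resulting features $g_I$ are still null.

Suppose the sampled addresses are distinct and avoid $I_0$. If $I$ contains all of them, the statistic is $l^{-1/2}\sum_iz_iy_i$. This equals $\sqrt l$ at $z=y$ and has permutation variance at most $2$.

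If $I$ omits a sampled address, the largest value $L$ of $g_I$ in the sample is at least $2l$, and the next largest is at most $L/2$. The numerator is then at most $2L+l$, and the denominator is at least $L/(2\sqrt2)$. The ratio is below $8$ for every $z$.

The critical value is therefore at most $\max\{8,\sqrt{2/\alpha}\}$, while the observed maximum is $\sqrt l$.

*Unweighted accuracy.* Take two classes with $\rho<1/2$, and give the smaller one the label $+1$. The statistic analyzed by Golland et al. is, up to scaling,

$$\max_c\sum_{i:\,x_i\in c}z_i,$$

over a family of sets containing $\emptyset$. Its summands are not centered as in (1).

In Section 3.2, with $l$ large, move mass $(1+\rho)v/(2(1-2\rho)l)$ from $0$ to a new point in both classes. Add that point to every $E_I$. It contributes $-(1+\rho)v/2+O_P(\sqrt v)$ under both the observed and the permuted labels. The marked examples contribute at best $v+O_P(\sqrt v)$ under the observed labels and $\rho v+O_P(\sqrt v)$ under the permuted ones. With probability tending to one as $v\to\infty$, the critical value is zero and the observed maximum is positive.

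### 3.4 Summary

1. *Significance and selection.* An ordinary permutation test can correctly detect dependence while every candidate it selects is uninformative.
2. *Class proportions.* A null score can exceed the critical value by a factor approaching $1/\rho$.
3. *Choice of statistic.* Normalizing by the sample variance, or dropping the centering in (1), can make this factor infinite.

The next section shows that for statistics of the form (1), the factor $1/\rho$ is the worst that can occur.

## 4. A Theoretical Guarantee for the Permutation Procedure

### 4.1 Validity of the inflated critical value

**Theorem 1** *Let $0<\rho\le1/2$ and $\kappa>1/\rho$. In the setting of Section 2, suppose that $\rho_k\ge\rho$ for every $k$. The following hold for all $\alpha\in(0,1)$.*

*(a) For $0<\gamma<4\kappa\rho(\kappa\rho-1)$, there is a constant $C$ depending only on $\rho,\kappa,\gamma$ such that*

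$$\mathrm{FWER}(\kappa q_\alpha)\le C\alpha^\gamma.$$

*(b) There is a constant $C$ depending only on $\rho,\kappa$ such that, for every $\Lambda>0$,*

$$\mathrm{FWER}\big(\max\{\kappa q_\alpha,\Lambda\sigma\}\big)\le\frac C{(1-\alpha)\Lambda^2}.$$

**Remark** If $\kappa\rho>(1+\sqrt2)/2$, we may take $\gamma>1$ in (a). Then $\mathrm{FWER}(\kappa q_\alpha)\le\alpha$ for all $\alpha\le\alpha_0(\rho,\kappa)$. For two equal classes this requires $\kappa>1+\sqrt2$. Part (b) gives level $\alpha$ for every $\alpha$ and every $\kappa>1/\rho$, with a multiple $\Lambda$ that does not depend on the family or the sample size.

The proof needs three lemmas. An *arrangement* is a sequence of labels with prescribed counts. The first lemma is a standard moment argument.

**Lemma 2** *Let $z$ be a uniform arrangement of length $n\ge2$, with label frequencies $\beta_k\ge\beta>0$. Let $(c_{ik})$ satisfy $\sum_ic_{ik}=0$ for each $k$ and $\sum_k\beta_kc_{ik}=0$ for each $i$. Put $S=\sum_ic_{iz_i}$ and $r^2=\sum_i\max_kc_{ik}^2$. Then $\mathbb ES^2\ge\beta r^2$, and there is $h=h(\beta)>0$ such that*

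$$\mathbb P(S\ge hr)\ge h.$$

*In particular, for any array, $\sum_ic_{iz_i}$ is at least its mean with probability at least $h$.*

**Proof** The variance formula of Hoeffding (1951) gives

$$\mathbb ES^2=\frac n{n-1}\sum_{i,k}\beta_kc_{ik}^2\ge\beta r^2.\tag{3}$$

Independently of $z$, choose a uniform matching with $\lfloor n/2\rfloor$ pairs. Let $V$ be the sum over its pairs $\{i,j\}$ of

$$c_{iz_i}+c_{jz_j}-c_{iz_j}-c_{jz_i}.$$

Then $\mathbb E(V\mid z)=2\lfloor n/2\rfloor S/(n-1)$, so $\mathbb ES^4\le\mathbb EV^4$. Given the matching and the unordered labels in each pair, $V$ is a Rademacher sum whose squared coefficients total at most $8r^2$. Hence $\mathbb ES^4\le192r^4$.

We may assume $r>0$. Since $\mathbb ES=0$, Hölder's inequality yields

$$2\,\mathbb ES_+=\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\beta^{3/2}r}{14}.$$

The Paley–Zygmund inequality applied to $S_+$ gives the claim. For a general array, centering its rows and columns subtracts exactly the mean of the sum. □

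For $0<p<1$ and $F\ge0$, write $\|F\|_p=(\mathbb EF^p)^{1/p}$. The *cross ratios* of a positive matrix $J$ are the numbers $J(j,k)J(j',k')/(J(j,k')J(j',k))$. Rescaling rows or columns does not change them.

**Lemma 3** *Let $(Y,Z)$ have a strictly positive distribution $J$ on a product of two finite sets, with all cross ratios at most $R$. Put $\tau=(\sqrt R-1)/(\sqrt R+1)$. If $p,p'\in(0,1)$ and $(1-p)(1-p')\ge\tau^2$, then for all $F,G\ge0$,*

$$\mathbb E\,F(Y)G(Z)\ge\|F\|_p\|G\|_{p'}.$$

**Proof** If $R=1$, the variables are independent and the claim follows from Jensen's inequality. Assume $R>1$, and let $Q$ be any positive distribution with cross ratios at most $R$.

The likelihood ratio of two conditional laws $Q(\cdot\mid j)$ and $Q(\cdot\mid j')$ has mean one and lies in an interval $[t,Rt]$. By convexity, their total variation distance is at most

$$\frac{(Rt-1)(1-t)}{(R-1)t}\le\frac{(\sqrt R-1)^2}{R-1}=\tau.$$

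The same holds with the coordinates exchanged. Each of the two conditional expectation operators therefore contracts the oscillation of a function by $\tau$. They are adjoint, and the eigenvalues of their composition on mean-zero functions are at most $\tau^2$. So any two functions $g(Y)$ and $g'(Z)$ have correlation at most $\tau$ in absolute value. It follows that

$$\mathrm{Var}_Q(g+g')\ge p\,\mathrm{Var}_Q\,g+p'\,\mathrm{Var}_Q\,g'.\tag{4}$$

Consider the exponential family $Q\propto Je^{g(j)+g'(k)}$. Every pair $(\nu,\nu')$ of strictly positive probability vectors is the pair of marginals of exactly one member. Let $\Phi(\nu,\nu')=D(Q\|J)$ be the relative entropy of that member. Then $\Phi$ is the Legendre transform of the log-partition function, and its Hessian is the quadratic form dual to the left side of (4).

Let $\mu,\mu'$ be the marginals of $J$, and put

$$\Psi(\nu,\nu')=\frac1pD(\nu\|\mu)+\frac1{p'}D(\nu'\|\mu').$$

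The Hessian of $\Psi$ is dual to the right side of (4). Every member of the family has the cross ratios of $J$, so (4) shows that $\Psi-\Phi$ is convex. Its value and gradient vanish at $(\mu,\mu')$. Hence $\Phi\le\Psi$.

For positive $F$ and $G$, choose $\nu\propto F^p\mu$ and $\nu'\propto G^{p'}\mu'$. Jensen's inequality gives

$$\log\mathbb E_JFG\ge\mathbb E_\nu\log F+\mathbb E_{\nu'}\log G-\Phi(\nu,\nu').$$

With $\Psi$ in place of $\Phi$, the right side equals $\log\|F\|_p+\log\|G\|_{p'}$. Nonnegative functions follow by continuity. □

The next lemma extends this inequality to arrangements. Their coordinates are dependent, but the cost of that dependence is a constant that does not grow with the length.

**Lemma 4** *Let $\theta,p,p'\in(0,1)$ satisfy*

$$(1-p)(1-p')>\Big(\frac{1-\theta}{1+\theta}\Big)^2.$$

*There is $c=c(K,\theta,p,p')>0$ with the following property. Let $w:\{1,\dots,K\}^2\to[\theta,1]$. Let $(Y,Z)$ be a pair of arrangements of any length $n$, with any count vectors $u$ and $v$, drawn with probability proportional to $\prod_iw(Y_i,Z_i)$. Then both marginals are uniform, and for all $F,G\ge0$,*

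$$\mathbb E\,F(Y)G(Z)\ge c\,\|F\|_p\|G\|_{p'}.$$

**Proof** The law is invariant under simultaneous permutations of the coordinates, so the marginals are uniform.

*Step 1: the contingency table concentrates.* Let $N_{jk}=\#\{i:Y_i=j,\,Z_i=k\}$. Among tables with the given margins, the probability $\pi(N)$ is proportional to $\prod_{j,k}w(j,k)^{N_{jk}}/N_{jk}!$. Let $N^\circ$ be a most likely table, and put $d=\max_{j,k}|N_{jk}-N^\circ_{jk}|$.

The matrix $(N+N^\circ)/2$ has integer margins. By integrality of network flows, its entries can be rounded up or down to give a table $N'$ with those margins. Then $N''=N+N^\circ-N'$ is another such rounding, and

$$\frac{\pi(N')\pi(N'')}{\pi(N)\pi(N^\circ)}=\prod_{j,k}\binom{t_{jk}}{\lfloor t_{jk}/2\rfloor}\Big/\binom{t_{jk}}{N_{jk}},\qquad t_{jk}=N_{jk}+N^\circ_{jk}\le2n.$$

Every factor is at least one. A factor at which $d$ is attained is at least $e^{d^2/4n}/(2n+1)$, by the binomial tail bound. Therefore $\pi(N)\le(2n+1)e^{-d^2/4n}$. There are at most $(n+1)^{K^2}$ tables, so

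$$\mathbb E\max_{j,k}|N_{jk}-N_{jk}^\circ|\le C_K\sqrt{n\log(n+1)}.\tag{5}$$

*Step 2: the law of the first coordinates.* For labels with $u_j,v_k\ge1$,

$$\mathbb P(Y_1=j,Z_1=k)\ \propto\ u_jv_k\,w(j,k)\,W(j,k).\tag{6}$$

Here $W(j,k)$ is the mean of the product of weights over independent uniform arrangements with counts $u-e_j$ and $v-e_k$, where $e_j$ denotes a unit vector. Write $\mathbb E_{j,k}$ for expectation under the weighted law with these counts. We show that the cross ratios of $W$ tend to one as $n\to\infty$, uniformly in $u,v,w$.

Choose $k_0$ with $v_{k_0}\ge n/K$, and let $k\ne k_0$. In a uniform arrangement with counts $v-e_k$, change a uniformly chosen label $k_0$ to $k$. The result is uniform with counts $v-e_{k_0}$. Hence

$$\frac{W(j,k_0)}{W(j,k)}=\mathbb E_{j,k}\varphi,\qquad\varphi=\sum_{b=1}^K\frac{N_{bk_0}}{v_{k_0}}\,\frac{w(b,k)}{w(b,k_0)}\in[\theta,1/\theta].$$

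By (5), there is a number $\varphi^\circ$ such that $\mathbb E_{j,k}|\varphi-\varphi^\circ|=o(1)$, uniformly.

For $j'\ne j$, changing a uniformly chosen label $j'$ to $j$ takes the counts $u-e_j$ to $u-e_{j'}$. This changes the product of weights by a factor in $[\theta,1/\theta]$, and it changes $\varphi$ by at most $K/(\theta n)$. Thus

$$\mathbb E_{j',k}|\varphi-\varphi^\circ|\le\theta^{-2}\Big(\mathbb E_{j,k}|\varphi-\varphi^\circ|+\frac K{\theta n}\Big)=o(1).$$

So $W(j,k_0)/W(j,k)$ depends on $j$ only through a factor $1+o(1)$, which proves the claim about $W$.

The cross ratios of $w$ are at most $\theta^{-2}$. Those of (6) are therefore at most $\theta^{-2}(1+o(1))$. Since the hypothesis on $p,p'$ is strict, Lemma 3 applies to $(Y_1,Z_1)$ whenever $n>n_0(K,\theta,p,p')$.

*Step 3: induction on the length.* Put $c=\theta^{n_0}$. For $n\le n_0$, the weighted law has density at least $c$ with respect to the product of its marginals. The inequality then follows from $\mathbb EF\ge\|F\|_p$ and $\mathbb EG\ge\|G\|_{p'}$.

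Let $n>n_0$. Given $(Y_1,Z_1)=(j,k)$, the remaining coordinates have the weighted law with counts $u-e_j$ and $v-e_k$. By induction, the conditional expectation of $FG$ is at least $cF_1(j)G_1(k)$, where

$$F_1(j)=\|F(j,\cdot)\|_p,\qquad G_1(k)=\|G(k,\cdot)\|_{p'}.$$

The conditional marginals are uniform, so $F_1$ does not depend on $k$ and $G_1$ does not depend on $j$. Lemma 3 now gives

$$\mathbb EFG\ge c\|F_1\|_p\|G_1\|_{p'}=c\|F\|_p\|G\|_{p'}.\qquad\square$$

**Proof of Theorem 1** Both $q_\alpha$ and $\sigma$ can only decrease when scores are removed. By enumerating the null scores and applying Fatou's lemma, we may assume that $\mathcal F$ is finite and that all its members are null. Put $T=M(y)$, and let $f^*$ attain this maximum.

Choose $a$ and $\bar s$ with

$$1/\kappa<a<\bar s\rho,\qquad\bar s<1.$$

For part (a), take $\bar s$ close enough to $1/(\kappa\rho)$ that

$$\gamma<4(1-\bar s)/\bar s^2.\tag{7}$$

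Note that $K\le1/\rho$. Constants below depend only on the parameters allowed in the theorem. In Steps 1–3, $l$ is larger than such a constant.

*Step 1: a training set inside the permutation.* Let $m_k=\lceil an_k\rceil$. Independently of the data and of $z$, attach independent uniform variables $U_i\in[0,1]$ to the examples. Let $\mathcal E$ be the event that, for every $k$, at least $m_k$ indices satisfy

$$y_i=z_i=k,\qquad U_i\le\bar s.$$

The number of such indices has mean $\bar s\rho_kn_k$ and variance at most $n_k$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C/l$.

On $\mathcal E$, take from $\{i:y_i=z_i=k\}$ the $m_k$ indices with the smallest $U_i$. Let $s_k\le\bar s$ be the largest of these values. Let $A$ be the union of the chosen sets, and let $B$ be its complement.

On $\mathcal E$, the joint density of $(A,s,z)$ is supported on $z_A=y_A$ and is proportional to

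$$\prod_km_ks_k^{m_k-1}\prod_{i\in B}w_s(y_i,z_i),\qquad w_s(j,k)=1-s_jI(j=k).$$

The second product is the probability that every unchosen agreement in class $k$ has $U_i>s_k$. Its sum over $z_B$ does not depend on $A$. Conditionally on $\mathcal E$, we therefore have two facts.

- The set $A$ consists of independent uniform samples of size $m_k$ from the classes.
- Given $(A,s)$, the arrangement $z_B$ has probability proportional to $\prod_{i\in B}w_s(y_i,z_i)$.

All of these variables are independent of the data. We write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given $\mathcal E$.

*Step 2: selection on $A$.* For a set $D$ of indices, let $S_f^D$ be statistic (1) computed on $D$ alone, using the label frequencies in $D$. Let $f_A$ maximize $S_f^A(y)$, with ties broken in a fixed order. Then $f_A$ depends on the data only through $x_A$.

These statistics do not change if we add a function of $i$ alone, or of $k$ alone, to the array $f_k(x_i)$. We may thus compute them from the array $c^f_{ik}$ obtained by centering its rows and columns over the full sample, as in Lemma 2. By (3) and the Cauchy–Schwarz inequality,

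$$\sum_i\max_k(c^f_{ik})^2\le\sigma^2/\rho,\qquad\sum_i\max_k|c^f_{ik}|\le\sigma\sqrt{l/\rho}.\tag{8}$$

The label frequencies in $A$ and in $B$ differ from $\rho_k$ by at most $C/l$. Also $|m_k/n_k-a|\le C/l$. Define

$$D_1=\sum_{i\in A}c^{f^*}_{iy_i}-\sum_{i=1}^l\frac{m_{y_i}}{n_{y_i}}c^{f^*}_{iy_i},\qquad D_2=S^B_{f_A}(z).$$

Using (8) and $\sum_k\rho_kc^f_{ik}=0$, we obtain for every $f$

$$|S_f(z)-S_f^A(y)-S_f^B(z)|\le\frac{C\sigma}{\sqrt l},\qquad|S^A_{f^*}(y)-aT-D_1|\le\frac{C\sigma}{\sqrt l}.$$

Now $M(z)\ge S_{f_A}(z)$ and $S^A_{f_A}(y)\ge S^A_{f^*}(y)$. Hence, on $\mathcal E$,

$$M(z)\ge aT+D_1+D_2-C\sigma/\sqrt l.\tag{9}$$

Given the data, $D_1$ is a sum of $K$ independent centered sampling sums. Apply Lemma 2 in each class, with the two labels "in $A$" and "in $B$". Their frequencies are at least $a/2$. This gives a constant $h_1>0$ such that

$$\mathbb P'(D_1\ge0\mid x)\ge h_1,\qquad\mathbb E'(D_1^2\mid x)\le\sigma^2/\rho.\tag{10}$$

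The second bound follows from (8) and the variance formula for sampling without replacement.

*Step 3: the use of the null hypothesis.* Fix $A$, $s$ and $x_A$. Then $f_A$ is one fixed null score, so the vectors $\xi_i=f_A(x_i)$, $i\in B$, are independent and identically distributed.

Permuting these vectors at random does not change their law. Equivalently, we may keep $\xi$ in place and permute $y_B$ and $z_B$ simultaneously. We may therefore replace $(y_B,z_B)$ by a pair $(Y,Z)$, independent of $\xi$, having the law in Lemma 4 with $w=w_s$ and $\theta=1-\bar s$. This preserves the law of any quantity that is invariant under simultaneous permutations of the three sequences. We draw two consequences.

First, let

$$\psi=\mathbb P'(D_2\ge0\mid A,s,x).$$

In the new representation, fix $\xi$, and let $H$ be the set of arrangements $Z$ for which $D_2\ge0$. Then $\psi=\mathbb P(Z\in H\mid Y)$. By Lemma 2, $H$ has uniform measure at least $h_2=h(\rho/2)$.

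Put $p=\gamma/(1+\gamma)$. Condition (7) says exactly that

$$1-p>\Big(\frac{\bar s}{2-\bar s}\Big)^2=\Big(\frac{1-\theta}{1+\theta}\Big)^2.$$

Lemma 4 therefore applies with a sufficiently small $p'>0$. If the set $\{Y:\psi\le t\}$ has measure $\delta$, then

$$t\delta\ge\mathbb P(\psi\le t,\ Z\in H)\ge c\,\delta^{1/p}h_2^{1/p'}.$$

Since $1/p-1=1/\gamma$, this gives $\delta\le Ct^\gamma$. Averaging over the fixed variables, we obtain

$$\mathbb P'(\psi\le t)\le Ct^\gamma\qquad(t>0).\tag{11}$$

Second, $Z$ is uniform given $\xi$. So $D_2$ has conditional mean zero, and its conditional variance $V$ is a symmetric function of $\xi$. Centering rows and columns within $B$ is an orthogonal projection for the weighted norm in (3). Thus (3) and (8) give $V\le2\sigma^2/\rho$ for every data set. Chebyshev's inequality for $D_2/\sqrt V$, taken to be zero when $V=0$, yields

$$\mathbb P'(D_2<-t\sigma)\le\frac2{\rho t^2}\qquad(t>0).\tag{12}$$

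*Step 4: proof of (a).* By enlarging $C$, we need only treat $\alpha$ below a positive constant. If $l$ is bounded and $\alpha<K^{-l}$, every arrangement has probability greater than $\alpha$. Then $q_\alpha\ge T$ and nothing is selected. We may therefore assume that $l$ is large and $\alpha<h(\rho)$.

Lemma 2 and (3), applied to each score, now give $\sigma\le Cq_\alpha$. Suppose $T>\kappa q_\alpha$. Since $a\kappa>1$ and $l$ is large, (9) shows that $M(z)>q_\alpha$ whenever $\mathcal E$ occurs and $D_1,D_2\ge0$. Using $\mathbb P(\mathcal E)\ge1/2$ and the definition of $q_\alpha$, we get

$$\mathbb E'\big(I(D_1\ge0)\,\psi\mid x\big)\le2\alpha.$$

By (10) and Markov's inequality,

$$\mathbb P'(\psi\le4\alpha/h_1\mid x)\ge h_1/2.$$

This holds for every data set with $T>\kappa q_\alpha$. Integrating over the data and applying (11) gives

$$\mathbb P(T>\kappa q_\alpha)\le\frac2{h_1}\,\mathbb P'(\psi\le4\alpha/h_1)\le C\alpha^\gamma.$$

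*Step 5: proof of (b).* We may assume that $\Lambda$ exceeds a large constant. Let $\mathcal B$ be the event $T>\max\{\kappa q_\alpha,\Lambda\sigma\}$. By (8), it is empty unless $l>\rho\Lambda^2$. So assume this inequality, which makes Steps 1–3 applicable.

Put $\varepsilon=(a-1/\kappa)/3$. On $\mathcal B\cap\mathcal E$, if $D_1$ and $D_2$ are both at least $-\varepsilon\Lambda\sigma$, then (9) gives

$$M(z)\ge(a-3\varepsilon)T=T/\kappa>q_\alpha.$$

For data in $\mathcal B$ it follows that

$$1-\alpha\le\mathbb P(\mathcal E^c)+\mathbb P'(D_1<-\varepsilon\Lambda\sigma\mid x)+\mathbb P'(D_2<-\varepsilon\Lambda\sigma\mid x).$$

Integrate over $\mathcal B$ and use (10), (12) and $\mathbb P(\mathcal E^c)\le C/l$. The result is $(1-\alpha)\mathbb P(\mathcal B)\le C/\Lambda^2$. □

### 4.2 Relating the guarantee to p-values and to prediction

For a score with $S_f(y)>0$, define

$$\hat p_\kappa(f)=\mathbb P_z\big(M(z)\ge S_f(y)/\kappa\big),$$

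and set $\hat p_\kappa(f)=1$ otherwise. Then $\hat p_\kappa(f)\le\alpha$ exactly when $S_f(y)>\kappa q_\alpha$. Theorem 1(a) thus bounds the distribution of the smallest adjusted p-value among the null scores.

The theorem also covers the step-down procedure, in which selected scores are removed and the threshold is recomputed. Until the first false selection, the remaining family contains all the null scores. Its threshold is then at least the one computed from the null scores alone.

With two classes we can also conclude that the selected classifier is better than chance. Identify a classifier with the set $c$ that it assigns to class $1$, and use the score $(\mathbf 1_c,0)$. Its population balanced accuracy is $(1+P_1(c)-P_2(c))/2$.

**Corollary 5** *For two classes and a countable family of classifiers, Theorem 1(a) remains true when every classifier with population balanced accuracy at most $1/2$ is counted as null.*

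**Proof** Only (11) needs to be checked. Fix $A,s,x_A$ and the selected classifier $c$, so that $P_1(c)\le P_2(c)$. Condition on the number of examples of $B$ lying in $c$. The number $N$ of these that belong to class $1$ is noncentral hypergeometric with odds ratio at most one, or is equal to its smallest possible value. It is therefore stochastically no larger than in the null case. It suffices to show that $\psi$ is nonincreasing in $N$.

Given the data, the set $\{i\in B:z_i=1\}$ has a fixed size $n'$. Its probability is proportional to the product of weights $o_i$ over its members, where $o_i=1-s_1$ in class $1$ and $o_i=1/(1-s_2)$ in class $2$. The probability that it contains $j$ examples from $c$ is proportional to

$$e_j(o_i:x_i\in c)\;e_{n'-j}(o_i:x_i\notin c),$$

where $e_j$ now denotes an elementary symmetric polynomial.

Decreasing $N$ by one raises one weight inside $c$ and lowers one outside. By Newton's inequalities, each of these changes multiplies the display by a nondecreasing function of $j$. The overlap increases stochastically. Since $\psi$ is an upper tail probability of the overlap, it cannot decrease. □

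For two equal classes, the same selection argument gives explicit constants. This is a version of the classical Rademacher bound that needs no boundedness.

**Proposition 6** *Take two equal classes labeled $\pm1$ and a countable family of real features. Put*

$$M(z)=\sup_g\sum_iz_ig(x_i),\qquad\hat s^2=\sup_g\sum_i(g(x_i)-\bar g)^2.$$

*For $0<\alpha\le1/2$, with probability at least $1-\alpha$, every null feature satisfies*

$$\sum_iy_ig(x_i)\le2\,\mathbb E_zM(z)+4\hat s\sqrt{\log(1/\alpha)}.$$

**Proof** Reduce to a finite null family as before. Let $A=\{i:z_i=y_i\}$ and $B=A^c$. Let $g_A$ maximize $\sum_{i\in A}y_ig(x_i)$, and put $H=\sum_{i\in B}y_ig_A(x_i)$. Each index lies in $A$ with probability $1/2$. Comparing $g_A$ on $A$ with the full-sample maximizer gives

$$\mathbb E_zM(z)\ge\tfrac12M(y)-\mathbb E_zH.$$

The set $B$ contains equally many examples of the two classes. Pair them in a fixed way. Given $z$ and $x_A$, this writes $H$ as a sum of independent symmetric differences $d_j$, and $\sum_jd_j^2\le2\hat s^2$.

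Let $U=H_+/(\sum_jd_j^2)^{1/2}$, with $0/0=0$. Conditioning on the $|d_j|$ and using symmetry, we find

$$\mathbb E(\cosh(tU)-1)\le\tfrac12(e^{t^2/2}-1).$$

By convexity the same bound holds for $\mathbb E_zU$. With $t=\sqrt{2\log(1/\alpha)}$, Markov's inequality gives

$$\mathbb P(\mathbb E_zU>t)\le\frac\alpha{(1-\alpha)(1+\alpha)^2}\le\alpha.$$

Outside this event, $2\,\mathbb E_zH\le2\sqrt2\,\hat s\,t$, which is the claim. □

### 4.3 Necessity of the factor

**Theorem 7** *Let $0<\rho\le1/2$, $0<\kappa<1/\rho$, $\Lambda\ge0$ and $\alpha,\varepsilon\in(0,1)$. There are $l_0$ and $p_0$ with the following property. For every design with $l\ge l_0$ whose smallest class has proportion $\rho$, there are class distributions and at most $p_0$ null scores, built from binary features, such that*

$$\mathrm{FWER}\big(\max\{\kappa q_\alpha,\Lambda\sigma\}\big)\ge1-\varepsilon.$$

**Proof** Use the construction of Section 3.2. On the event where (2) holds,

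$$M(y)-\kappa q_\alpha\ge(1-\rho)(1-\kappa\rho)m-\kappa\sqrt{m/(4\alpha)},$$

$$M(y)-\Lambda\sigma\ge(1-\rho)m-\Lambda\sqrt m/2.$$

Choose $v$ so large that both right sides are positive for all $m\ge v/2$, and that $4/v+3/(\rho v)\le\varepsilon$. Then take $l_0=\lceil v/\rho\rceil$ and $p_0=2\binom{v^3}{2v}$. □

Theorems 1(a) and 7 identify $1/\rho$ as the critical factor for the worst-case error to vanish with $\alpha$. Theorems 1(b) and 7 identify the same factor at every fixed level, once a floor proportional to $\sigma$ is allowed. The example in Section 3.1 shows that the leading constant $2$ in Proposition 6 cannot be lowered.

### 4.4 Comments on the results

The proof uses the null hypothesis only for one score at a time, after that score has been selected on other examples. This is why the joint distribution of the features plays no role. All moments in the proof are taken over permutations or signs, which is why the features need not be integrable.

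The constants in Theorem 1 are not explicit, and the level $\alpha_0$ in the remark may be very small. Only Proposition 6 gives a numerical threshold. For a modest list of individual features, a Bonferroni correction of the marginal permutation p-values is also valid and may be more powerful. The present bounds matter most when the number of candidates greatly overstates the size of the search, as with overlapping feature subsets or infinite families of classifiers.

## 5. Conclusion and Open Problems

For centered additive scores, the permutation critical value controls false selections without subset pivotality, once it is multiplied by a factor that depends only on the class proportions. The critical factor is the reciprocal of the smallest proportion. Several questions are not settled here.

1. *The endpoint.* Theorem 1(a) says nothing about $\kappa=1/\rho$.
2. *The nominal level without a floor.* For small $\alpha$, the smallest factor giving $\mathrm{FWER}(\kappa q_\alpha)\le\alpha$ is located only between $1/\rho$ and $1.21/\rho$. The exponent in Theorem 1(a) may not be optimal.
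3. *Ranks and studentization.* Rank scores depend on the pooled sample and are not covered. It would also be useful to know which tail conditions restore a finite factor for the $t$-statistic.
4. *False discovery rates.* Our argument concerns the maximum. Procedures based on the number of scores above a threshold need a separate analysis.
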